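# The price of disturbance constraints in the moving horizon partition-based estimator PMHE1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the estimator PMHE1 of Farina, Ferrari-Trecate and Scattolini, each subsystem of a linear plant drives its local model with the estimates that its neighbors computed one step earlier. Hard disturbance constraints were admitted in the original scheme and withdrawn in its 2024 revision. We show, in the noiseless setting, that under this transmission model no cost function can restore them in general. If a frequency-domain index of the partition exceeds one and the horizon is long, box constraints on states and disturbances lead every such estimator to infeasibility from some initial error of the order of the disturbance bound. For nonsingular local dynamics and bounded disturbance sets, we determine exactly the exponential rate at which the least possible overshoot of the estimation window grows with the horizon. The obstruction occurs with arbitrarily weak coupling in systems that meet all the convergence conditions of the revision. Conversely, a suitably tuned PMHE1 tolerates disturbance constraints if the subsystems are observable, weakly coupled and free of eigenvalues on the unit circle, and the initial error is smaller than the distance of the true states from the constraint boundary.

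## 1 Introduction

A main reason for using Moving Horizon Estimation (MHE) is that bounds on states and disturbances can be imposed on the estimates [3]. For plants made of coupled subsystems, the available partition-based MHE (PMHE) schemes differ in the constraints they admit and in the data they exchange. The iterative scheme of [4] handles state bounds in a model without disturbances. The iterative scheme of [5] also handles disturbance bounds under sufficient stability conditions, but each local estimator uses the global model and all the measurements. The scheme PMHE1 [1] needs only one exchange of estimates between neighbors per sample. Its state propagation model is also used in [6], with state constraints only.

In [1], PMHE1 was formulated with both kinds of constraints. Its authors later reported an error concerning recursive feasibility, and the corrected version [2] keeps only the state constraints. This leaves open whether better weights, another initial penalty or a finer analysis could bring the disturbance constraints back.

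In this paper we bound what any algorithm based on the estimation model of PMHE1 can achieve, even if it knows the true state. Theorem 1 shows that, when an index $\beta$ of the partition exceeds one, the radius of recursive feasibility under box constraints shrinks to the order of the disturbance bound as the horizon grows. Theorem 2, the main result, gives the exact growth exponent of the optimal overshoot, for nonsingular local dynamics and bounded disturbance sets. It covers both arbitrary initial estimates and initial estimates obtained by simulating the plant. Theorem 3 identifies a class of weakly coupled systems for which the constraints can be restored in PMHE1 itself.

The closest earlier results concern waveform relaxation. The index $\beta$ is the discrete-time form of the convergence factor of Miekkala and Nevanlinna [7]. Its role in the transients on long finite windows was explained by Lumsdaine and Wu [8], and limits on polynomial acceleration were given in [9]. In these works the initial value of each sweep is prescribed. Here it is a decision variable, and the problem is to find how much its best choice can help. The lower bound in Theorem 2 uses the Poisson-integral method of [10], [11] on an algebraic curve. The matching construction uses the $\bar\partial$-correction method of [12].

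**Notation.** Norms are Euclidean or induced, $\|z\|_S^2=z^TSz$, and $(v_1,\dots,v_s)$ is a column vector. The spectral radius is $\operatorname{spr}$, and $\log^+=\max(0,\log)$. In the proofs, $c$ denotes positive constants that do not depend on the horizon or on the estimates.

## 2 Partitioned systems

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n, \tag{1}$$
and it consists of $M$ subsystems with non-overlapping states. As in [2], we write
$$A=A^*+\tilde A,\qquad C=C^*+\tilde C,$$
where $A^*=\operatorname{diag}(A^{[i]})$ and $C^*=\operatorname{diag}(C^{[i]})$ contain the local models. The off-diagonal blocks of $\tilde A$ are denoted by $A_{ij}$.

The state and disturbance sets are products $\mathbb X=\prod_i\mathbb X_i$ and $\mathbb W=\prod_i\mathbb W_i$ of closed convex sets, with $0\in\mathbb W$. Following [2], we let the data be generated by a trajectory of (1) in $\mathbb X$ with $w_k=0$ and $v_k=0$. Thus every constraint imposed below is true of the plant.

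Each of the next assumptions is used only where stated.

**Assumption 1.** Every pair $(A^{[i]},C^{[i]})$ is observable. The largest observability index is denoted by $\bar n^o$.

**Assumption 2.** The matrix $A^*$ is nonsingular and $\mathbb W$ is bounded.

For the angles $\theta$ such that $e^{\mathrm i\theta}$ is not an eigenvalue of $A^*$, define
$$L(\theta)=(e^{\mathrm i\theta}I-A^*)^{-1}\tilde A,\qquad \beta=\sup_\theta\operatorname{spr}L(\theta)\in[0,\infty].$$

## 3 Estimation with constrained disturbances

### 3.1 Model for estimation and transmission

Let $N\ge1$ be the horizon and let $\hat x_{k/t}$ be the estimate of $x_k$ computed at time $t$. We shift time so that the initial estimates are $\hat x_{k/0}$, $-N\le k\le0$. With disturbance constraints, Model 1 of [2] reads
$$\hat x_{k+1/t}=A^*\hat x_{k/t}+\tilde A\hat x_{k/t-1}+\hat w_{k/t},\qquad \hat w_{k/t}\in\mathbb W, \tag{2}$$
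for $t\ge1$ and $t-N\le k<t$. Set $e_j(t)=\hat x_{t-j/t}-x_{t-j}$, and call $E_t=(e_0(t),\dots,e_N(t))$ the error window. Then (2) is equivalent to
$$e_j(t)=A^*e_{j+1}(t)+\tilde Ae_j(t-1)+w_j(t),\qquad w_j(t)\in\mathbb W,\quad 0\le j<N. \tag{3}$$

**Definition 1.** A *run* is any infinite sequence $E_0,E_1,\dots$ satisfying (3). The window $E_0$ is *consistent* if $e_j(0)=A^{N-j}\xi$ for some $\xi$, that is, if the initial estimates form a free trajectory of the plant.

No cost function appears in this definition. A lower bound for all runs therefore applies to every estimator that enforces (2).

### 3.2 The PMHE1 estimation problem

At time $t$, subsystem $i$ minimizes
$$\|\hat x^{[i]}_{t-N/t}-\hat x^{[i]}_{t-N/t-1}\|^2_{(\Pi^{[i]})^{-1}}+\sum_{k=t-N}^{t-1}\Big(\|\hat w^{[i]}_{k/t}\|^2_{(Q^{[i]})^{-1}}+\|\hat v^{[i]}_{k/t}\|^2_{(R^{[i]})^{-1}}\Big), \tag{4}$$
where $\hat v_{k/t}=y_k-C^*\hat x_{k/t}-\tilde C\hat x_{k/t-1}$. The constraints are its rows of (2) and $\hat x^{[i]}_{k/t}\in\mathbb X_i$. For $\mathbb W=\mathbb R^n$ this is PMHE1. For general $\mathbb W$ we call it PMHE1-W.

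By Lemma 1 and Theorem 1(I) of [2], PMHE1 gives $e_0(t)\to0$ if Assumption 1 holds, $N\ge\bar n^o$, each $\Pi^{[i]}$ follows the Riccati equation of the local Kalman predictor, and two further conditions hold. We need these only for $M=2$, $\tilde C=0$ and identity weights $Q^{[i]},R^{[i]}$, where they are as follows.

* **(C1)** For $j\ne i$ and all $z_1,\dots,z_N$,
$$\sum_{k=1}^{N-1}\big(\|z_{k+1}-A^{[i]}z_k\|^2+\|C^{[i]}z_k\|^2\big)\ge\sum_{k=1}^N\|A_{ji}z_k\|^2 .$$
* **(C2)** The matrix $\Phi_1$ is Schur. It maps $(e_j(t-1))_{j<N}$ to $(e_j(t))_{j<N}$, where $E_t$ minimizes $\sum_k\|\hat v_{k/t}\|^2$ subject to (3) with $w_j(t)=0$.

### 3.3 Two performance indices

**Definition 2.** Let $x_k\equiv0$, $\mathbb X=[-1,1]^n$ and $\mathbb W=[-\bar w,\bar w]^n$. The *feasibility radius* $\varrho_N(\bar w)$ is the supremum of the $s\in[0,1]$ such that every $E_0$ with $\|E_0\|\le s$ starts a run with all $e_j(t)\in\mathbb X$.

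If $E_0$ starts no such run, every algorithm initialized with $E_0$ meets an infeasible problem after finitely many steps.

**Definition 3.** Let $0<r\le1$. The *optimal overshoot* $K_N(r)$ is the infimum of the $K$ such that every $E_0$ starts a run with
$$\|E_t\|\le Kr^t\|E_0\|,\qquad t\ge0.$$
The number $K^c_N(r)$ is defined in the same way, with $E_0$ restricted to consistent windows.

Without disturbance constraints both overshoots equal one, since one may take $E_t=0$ for $t\ge1$.

## 4 Feasibility and convergence properties

All proofs are given in Appendix B.

**Theorem 1.**

I) *Let $\beta>1$. There is a constant $c_0$, and for each integer $m\ge1$ a constant $c_m$, such that for all $N\ge1$ and $\bar w\ge0$*
$$\min\{1,\bar w/\|\tilde A\|\}\le\varrho_N(\bar w)\le c_0\bar w+c_mN^{-m}.$$

II) *If $\beta<1$ and $A^*$ has no eigenvalue of modulus one, then $\inf_{N,\bar w}\varrho_N(\bar w)>0$.*

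The upper bound in (I) is obtained from an initial window with a single nonzero entry $e_j(0)$. By scaling, a state box of half-width $\bar x$ gives the bound $c_0\bar w+c_m\bar xN^{-m}$. Hence enlarging the state box by a fixed factor does not help as $N\to\infty$.

**Remark 1.** The upper bound in (I) persists, with other constants, for any fixed number $q$ of exchanges per sample. Suppose that each sweep enforces the constraints using the estimates of the preceding sweep. The $q$ stacked windows then satisfy (3) with two substitutions. The matrix $A^*$ becomes block bidiagonal, with $A^*$ on the diagonal and $\tilde A$ below it. The matrix $\tilde A$ becomes the matrix whose only nonzero block is $\tilde A$ in position $(1,q)$. Only the last block column of the new $L(\theta)$ is nonzero, and its last block is $L(\theta)^q$, so the new index is $\beta^q$. The proof of Theorem 1 does not use the block structure of $A^*$, and only the last block of the stacked initial window enters (3).

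We now turn to the overshoot. Under Assumption 2, set
$$H(\lambda)=(A^*)^{-1}(I-\lambda\tilde A).$$

**Lemma 1.** *Under Assumption 2, $K_N(r)$ and $K_N^c(r)$ have the same values as for $\mathbb W=\{0\}$. For $\mathbb W=\{0\}$, a sequence is a run if and only if the series $\mathcal E_j(\lambda)=\sum_{t\ge1}e_j(t)\lambda^{t-1}$ satisfy*
$$\mathcal E_{j+1}=H\mathcal E_j-f_j,\qquad f_j=(A^*)^{-1}\tilde Ae_j(0),\quad 0\le j<N. \tag{5}$$

The eigenvalues $\mu$ of $H(\lambda)$ trace the *spectral curve* of the partition,
$$\det(I-\lambda\tilde A-\mu A^*)=0. \tag{6}$$
Let $\mathcal S$ be the disjoint union of the Riemann surfaces, over $\lambda\in\mathbb C$, of the distinct irreducible factors of (6). Both $\lambda$ and $\mu$ are holomorphic functions on $\mathcal S$. At the points where $\lambda=\mu$, the number $1/\lambda$ is an eigenvalue of $A$.

Put $\phi=\log^+|\mu|$ and $\mathcal S_\tau=\{p\in\mathcal S:|\lambda(p)|<\tau\}$. Let $u_\tau$ be the harmonic function on $\mathcal S_\tau$ with boundary values $\phi$, and define
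$$G_\tau=u_\tau-\phi\ \text{ on }\mathcal S_\tau,\qquad G_\tau=0\ \text{ elsewhere}.$$

**Theorem 2.** *Let Assumption 2 hold and let $0<r\le1$. Then*

I) $\displaystyle\lim_{N\to\infty}\frac1N\log K_N(r)=h(r):=\max_{p\in\mathcal S}G_{1/r}(p)$;

II) $\displaystyle\lim_{N\to\infty}\frac1N\log K^c_N(r)=h^c(r):=\max_{\lambda(p)=\mu(p)}G_{1/r}(p)$, *where an empty maximum is zero.*

No stability or diagonalizability assumption is needed, and the curve (6) may be singular or reducible. If $(A,C)$ is observable and $N\ge n$, the noiseless outputs determine the state, so an estimator with access to all of them attains these exponents.

The definitions give $1/K_N(1)\le\varrho_N(0)\le\sqrt{n(N+1)}/K_N(1)$. For nonsingular $A^*$ it follows that
$$\varrho_N(0)=e^{-Nh(1)+o(N)}.$$
The same formula holds with $h^c(1)$ if Definition 2 is restricted to consistent windows.

### 4.1 Simpler conditions and a measure of the quality of the partition

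The exponent $h(r)$ depends only on $r$ and on the splitting $A=A^*+\tilde A$. It can be bounded without solving a Dirichlet problem.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\nu_1(\theta),\dots,\nu_n(\theta)$ be the eigenvalues of $L(\theta)$. Then*
$$h(r)\ge\frac1{2\pi n}\int_{-\pi}^{\pi}\sum_{i=1}^n\log^+\frac{|\nu_i(\theta)|}{r}\,d\theta . \tag{7}$$
*Moreover, $h(r)>0$ if and only if $\beta>r$.*

Consider two identical subsystems with $A_{12}=A_{21}=\delta I$. If $A^{[i]}$ has an eigenvalue of modulus one, then $\beta=\infty$ for every $\delta\ne0$. For two scalar integrators and $0<\delta\le1$, one has $|\nu_i(\theta)|\ge\delta/|\theta|$, and (7) gives $h(1)\ge\delta/\pi$. The next result shows that, for observable subsystems at weak coupling, such eigenvalues are the only obstacle.

**Theorem 3.** *Let Assumption 1 hold and let $A^*$ have no eigenvalue of modulus one. There are $\gamma,\alpha>0$, depending only on $(A^*,C^*)$, with the following property. Suppose that*

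* *$\|\tilde A\|\le\gamma$, $\|\tilde C\|\le\gamma$ and $N\ge\bar n^o$;*
* *$Q^{[i]}=I$, $R^{[i]}=I$ and $\Pi^{[i]}=\alpha^{-1}I$;*
* *$\mathbb X$ contains the ball of radius $\|E_0\|$ around every $x_k$.*

*Then PMHE1-W is recursively feasible and $\|E_t\|\le2^{-t}\|E_0\|$, for all closed convex sets $\mathbb W_i$ containing the origin.*

## 5 Two examples

Both examples have $M=2$, $\tilde C=0$, identity weights $Q^{[i]},R^{[i]}$, and a coupling $\delta$ that can be arbitrarily small. The first shows that the conditions of [2] do not exclude the obstruction.

**Proposition 1.** *Let $A^{[i]}=a$, $C^{[i]}=1$, $A_{12}=\delta$ and $A_{21}=\pm\delta$, where*
$$0<\delta\le\tfrac12,\qquad 1-\delta<a<\sqrt{1-\delta}.$$
*Then Assumption 1, (C1) and (C2) hold for every $N\ge2$, while $\beta=\delta/(1-a)>1$. With the minus sign, $A$ is Schur. With the plus sign and $z=a+\delta$,*
$$h^c(1)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{z^2-1}{|z-e^{\mathrm i\theta}|^2}\log^+\frac{|1-\delta e^{\mathrm i\theta}|}{a}\,d\theta>0. \tag{8}$$

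Thus feasibility can be lost on a stable plant, and on an unstable plant a consistent initialization need not avoid the exponential overshoot. The second example has no state constraints, so all its problems are feasible. Here it is convergence that fails.

**Proposition 2.** *Let $0<\delta\le0.4$, $x_k\equiv0$, $\mathbb X=\mathbb R^4$, $\mathbb W_i=[-\bar w,\bar w]\times\mathbb R$ with $\bar w\ge0$, and*
$$A^{[i]}=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C^{[i]}=\begin{bmatrix}1&1\end{bmatrix},\quad A_{12}=A_{21}=\begin{bmatrix}0&\delta\\0&0\end{bmatrix},\quad \Pi^{[i]}=\begin{bmatrix}2&0\\0&1\end{bmatrix}.$$
*All the convergence conditions of Section 3.2 hold for every $N\ge3$. Nevertheless, for every sufficiently large $N$ there are initial estimates from which PMHE1-W produces an unbounded sequence $\hat x_{t/t}$.*

## 6 Discussion and conclusions

The withdrawal of disturbance constraints in [2] reflects a limitation of the estimation model (2). In that model $\hat w_{k/t}$ must absorb the neighbors' estimation errors as well as the physical disturbance. When $\beta>1$ and the horizon is long, a tight bound on $\hat w_{k/t}$ leaves too little freedom to remove these errors, whatever the cost function. A general remedy must therefore soften the bound, limit the number of constrained stages, or change the model.

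The results have three limits. They do not cover the all-to-all model used by PMHE2 and PMHE3 in [2]. Theorem 1 does not settle the case $\beta=1$, nor the case $\beta<1$ with eigenvalues of $A^*$ on the unit circle. Theorem 2 concerns the whole window, on which the state constraints act, rather than $\hat x_{t/t}$ alone, and we do not claim that a cost of the form (4) attains its exponents.

## Appendix A. Function theory

We use the following standard facts.

**(F1)** ([13, Ch. II, §1], [14, §8].) The map $\lambda:\mathcal S\to\mathbb C$ is a finite branched covering. There is a finite set $\Sigma\subset\mathbb C$ outside which it is unbranched and the points $p$ above $\lambda$ correspond one-to-one to the distinct eigenvalues of $H(\lambda)$. The spectral projection $P(p)$ is holomorphic there and has at most poles above $\Sigma$. Hence there is a polynomial $d$, with all its zeros in $\Sigma$, such that $d(\lambda(p))P(p)$ is bounded on compact sets.

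We write $\sum_p$ for the sum over the points above a given $\lambda\notin\Sigma$. Since $(H-\mu I)^nP=0$, the binomial formula gives, on compact sets,
$$\|H^jP(p)\|\le c(1+|j|)^n\max(1,|\mu(p)|^j)\,\|P(p)\|. \tag{9}$$
This holds for $j\ge0$. It also holds for $j<0$ when $|\mu(p)|\ge1$, with the inverse taken on the range of $P(p)$.

**(F2)** ([14, §22].) The Dirichlet problem with continuous data is solvable on $\mathcal S_\tau$. Indeed, $\mathcal S_\tau$ is relatively compact and is bounded by finitely many analytic arcs, so all its boundary points are regular.

**(F3)** (Behnke–Stein, [14, §28].) On a noncompact connected Riemann surface, every homomorphism from the fundamental group to $\mathbb C$ is the period map of a holomorphic 1-form.

**(F4)** If $\eta$ is smooth and bounded on a disc of radius $\tau$, its Cauchy transform $\sigma$ is smooth there and satisfies $\bar\partial\sigma=\eta$ and $\|\sigma\|\le2\tau\sup\|\eta\|$. Here $\bar\partial=\partial/\partial\bar\lambda$.

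**Lemma 2.** *One has $G_\tau\ge0$, and $\tau\mapsto G_\tau$ is continuous in the supremum norm.*

**Proof of Lemma 2.** The first claim holds because $\phi$ is subharmonic. Let $\tau_1<\tau_2\le\bar\tau$. The difference $G_{\tau_2}-G_{\tau_1}$ is harmonic on $\mathcal S_{\tau_1}$ and equals $G_{\tau_2}$ elsewhere. Therefore
$$0\le G_{\tau_2}-G_{\tau_1}\le\max_{\tau_1\le|\lambda|\le\tau_2}G_{\tau_2}.$$
Given $\epsilon>0$, choose a smooth $\tilde\phi$ that is within $\epsilon$ of $\phi$ on $\overline{\mathcal S_{\bar\tau}}$ and is constant near each critical point of $\lambda$. For a large $c_\epsilon$, independent of $\tau_2$, the function $\tilde\phi+\epsilon+c_\epsilon(\tau_2^2-|\lambda|^2)$ is a superharmonic majorant of $\phi$ on $\mathcal S_{\tau_2}$. It therefore dominates $u_{\tau_2}$, and the maximum above is at most $2\epsilon+c_\epsilon(\tau_2^2-\tau_1^2)$. ∎

**Lemma 3.** *Let $\tau<\tau'$. For each $N$ there is a holomorphic function $g_N$ without zeros on $\mathcal S_{\tau'}$ such that $\big|\log|g_N|+Nu_{\tau'}\big|\le c$ on $\overline{\mathcal S_\tau}$.*

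**Proof of Lemma 3.** The set $\mathcal S_{\tau'}$ is a finite branched covering of a disc, with finitely many branch points. Hence it has finitely many components, each noncompact and with a finite homology basis. Work on one component.

By (F3) there are holomorphic forms $\omega_k$ with period $2\pi\mathrm i$ on the $k$-th basis cycle and zero on the others. The form $2\partial u_{\tau'}$ is holomorphic and has imaginary periods. Choose $\vartheta_k\in[0,1)$ so that all periods of
$$\omega=-2N\partial u_{\tau'}+\sum_k\vartheta_k\omega_k$$
lie in $2\pi\mathrm i\mathbb Z$. For a base point $p_*$, put $g_N(p)=\exp\big(-Nu_{\tau'}(p_*)+\int_{p_*}^p\omega\big)$. Then
$$\log|g_N|+Nu_{\tau'}=\sum_k\vartheta_k\operatorname{Re}\int_{p_*}^p\omega_k .$$
Each real part is single-valued, continuous and independent of $N$. ∎

## Appendix B. Proofs

**Proof of Theorem 1.**

*Part (I).* If $\|\tilde A\|\|E_0\|\le\bar w$, taking $E_t=0$ for $t\ge1$ gives a run. This proves the lower bound.

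For the upper bound put $\mu=e^{-\mathrm i\theta}$, so that $(I-\mu A^*)^{-1}\tilde A=e^{\mathrm i\theta}L(\theta)$. This matrix has an eigenvalue of modulus greater than one on an open interval of angles. Its eigenvalues are algebraic in $\mu$. Hence, on a compact subinterval, there are a smooth scalar $\lambda(\theta)$ with $|\lambda|<1$ and a smooth row vector $\ell(\theta)\ne0$ such that
$$\ell\,(I-\lambda\tilde A-\mu A^*)=0.$$
Since $I-\mu A^*$ is invertible, $\ell\tilde A\ne0$. Choose a smooth $\chi$, supported inside the subinterval, with $\int\chi\ell\tilde A\,d\theta\ne0$. With $j_0=\lfloor N/2\rfloor$, define
$$\psi_{j,t}=\int\chi\,\lambda^{t-1}\mu^{j_0-j}\ell\,d\theta,\qquad j\in\mathbb Z,\ t\ge1.$$
Then $\psi_{j,t}=\psi_{j-1,t}A^*+\psi_{j,t+1}\tilde A$. Fix $\kappa$ with $\max|\lambda|<\kappa<1$. Integrating by parts $m$ times gives
$$\|\psi_{j,t}\|\le c'_m\kappa^t(1+|j-j_0|)^{-m}. \tag{10}$$

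Take a run in $\mathbb X$, multiply (3) by $\psi_{j,t}$, and sum over $0\le j<N$ and $t\ge1$. The sums converge absolutely and the interior terms cancel, leaving
$$\sum_{j<N}\psi_{j,1}\tilde Ae_j(0)=\sum_{t\ge1}\Big(\psi_{-1,t}A^*e_0(t)-\psi_{N-1,t}A^*e_N(t)-\sum_{j<N}\psi_{j,t}w_j(t)\Big).$$
By (10), the first two terms contribute $O(N^{-m})$. By (10) with $m=2$, the last contributes at most $c\bar w$.

The row vector $\psi_{j_0,1}\tilde A$ is nonzero and independent of $N$. Choose a real unit vector $\xi$ outside its kernel, set $e_{j_0}(0)=s\xi$, and let the other entries of $E_0$ vanish. A run in $\mathbb X$ can then exist only if $s\le c_0\bar w+c_mN^{-m}$.

*Part (II).* Extend $e_j(0)$ by zero to $j\in\mathbb Z$, and solve (3) with $w_j(t)=0$ in $\ell^2(\mathbb Z)$. At each step the Fourier series $\sum_je_j(t)e^{\mathrm ij\theta}$ is multiplied by $e^{\mathrm i\theta}L(\theta)$. Since $L$ is continuous on the circle and $\beta<1$, the number $K=\sup_{t,\theta}\|L(\theta)^t\|$ is finite. Restriction to $0\le j\le N$ gives a run with $\|E_t\|\le K\|E_0\|$. Hence $\varrho_N(\bar w)\ge1/K$. ∎

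**Proof of Lemma 1.** Every run for $\{0\}$ is a run for $\mathbb W$. Conversely, let $K$ be admissible in Definition 3 for $\mathbb W$. Take the corresponding runs from $sE_0$, divide them by $s$, and let $s\to\infty$. A diagonal subsequence converges at every $t$. As $\mathbb W$ is bounded, the limit is a run for $\{0\}$ from $E_0$ with the same $K$. Scaling preserves consistency, so this covers $K_N^c$ too.

Finally, multiplying (3) by $\lambda^{t-1}$ and summing gives $\mathcal E_j=A^*\mathcal E_{j+1}+\tilde A(e_j(0)+\lambda\mathcal E_j)$, which is (5). ∎

Until the end of the proof of Theorem 2 we take $\mathbb W=\{0\}$. We allow complex windows. Treating real and imaginary parts separately changes the overshoots by at most a factor of two.

For consistent $E_0$, the sequence $e_j(t)=A^te_j(0)$ is a run, which we call the free run. Since $I-\lambda A=A^*(H-\lambda I)$, it gives the following rational solution of (5):
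$$X_j=(I-\lambda A)^{-1}Ae_j(0)=(H-\lambda I)^{-1}(A^*)^{-1}Ae_j(0). \tag{11}$$

The next lemma turns smooth solutions of (5) into holomorphic ones.

**Lemma 4.** *Let $\tau<\tau'$ and $D=\{|\lambda|<\tau\}$. Fix a compact set $Z\subset\overline{\mathcal S_\tau}$ with $\lambda(Z)\cap\Sigma=\emptyset$. Let $B_0,\dots,B_N$ be a smooth solution of (5) on $D$ such that*
$$\|B_j\|\le b,\qquad\|\bar\partial B_0\|\le b',$$
*and $P(p)\bar\partial B_0(\lambda(p))=0$ whenever $p\notin Z$ and $\lambda(p)\in D\setminus\Sigma$. Then (5) has a holomorphic solution on $D$ with*
$$\|\mathcal E_j\|\le b+cN^n\,b'\exp\big(N\max_Zu_{\tau'}\big).$$

**Proof of Lemma 4.** With $g_N$ from Lemma 3, set
$$F=d\sum_pg_N(p)P(p),\qquad \eta=d^{-1}\sum_pg_N(p)^{-1}P(p)\bar\partial B_0 .$$
The matrix $F$ is bounded near $\Sigma$, so it extends holomorphically to $D$. Since $u_{\tau'}\ge\phi$, one has $|g_N|e^{N\phi}\le c$. Then (9) gives $\|H^jF\|\le cN^n$ for $0\le j\le N$.

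The vector $\eta$ is smooth and vanishes near $\Sigma$. It satisfies $F\eta=\bar\partial B_0$ and $\|\eta\|\le cb'\exp(N\max_Zu_{\tau'})$. Take $\sigma$ from (F4) and put
$$\mathcal E_j=B_j-H^jF\sigma .$$
These functions satisfy (5) and the stated bound. Moreover $\bar\partial\mathcal E_0=0$, so by (5) they are all holomorphic. ∎

**Proof of Theorem 2.**

**a) Lower bounds.** Fix $\tau<1/r$ and $p_0\in\mathcal S_\tau$, and write $\lambda_0=\lambda(p_0)$ and $\mu_0=\mu(p_0)$. The matrix $H-\mu I$ is singular throughout the component of $\mathcal S$ containing $p_0$. Its minors therefore provide a holomorphic row vector $\ell\not\equiv0$ on this component with $\ell H=\mu\ell$. Set $\ell=0$ on the other components. Let $\ell_0$ be the first nonzero Taylor coefficient of $\ell$ in a local coordinate at $p_0$. Then $\ell_0H(\lambda_0)=\mu_0\ell_0$.

For (I), choose $v$ in the generalized eigenspace of $H(\lambda_0)$ for $\mu_0$ with $\ell_0v\ne0$. Set
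$$e_j(0)=H(\lambda_0)^jv,\qquad X_j=\frac{e_j(0)}{\lambda_0-\lambda}.$$
These $X_j$ solve (5), because $H(\lambda)-H(\lambda_0)=(\lambda_0-\lambda)(A^*)^{-1}\tilde A$.

For (II), suppose $\lambda_0=\mu_0$. Then $\lambda_0\ne0$, and $\ell_0(A^*)^{-1}$ is a left eigenvector of $A$ for $1/\lambda_0$. Choose $v$ in the corresponding generalized eigenspace with $\ell_0(A^*)^{-1}Av\ne0$. Set $e_j(0)=A^{-j}v$, with the inverse taken on that eigenspace. This window is consistent, and (11) gives
$$\ell X_0=\frac{\ell(A^*)^{-1}Av}{\mu-\lambda}.$$
The denominator vanishes at $p_0$. It does not vanish identically, since $\det(I-\lambda A)\not\equiv0$.

In both cases the following properties hold.

* $X_0$ is independent of $N$, and the order of $\ell X_0$ at $p_0$ is strictly smaller than that of $\ell$.
* $\|E_0\|\le cN^ne^{N\phi(p_0)}$.
* Each $(\lambda-\lambda_0)^nX_j$ is a polynomial, bounded by $c\|E_0\|$ for $|\lambda|\le\tau$.

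Consider any run from $E_0$ with $\|E_t\|\le Kr^t\|E_0\|$ for $t\ge0$. The functions
$$T_j=(\lambda-\lambda_0)^n(X_j-\mathcal E_j)$$
are holomorphic for $|\lambda|<1/r$, are bounded by $cK\|E_0\|$ for $|\lambda|\le\tau$, and satisfy $T_{j+1}=HT_j$. Put $\zeta=\ell T_0$. Since $\mu^N\zeta=\ell T_N$, we have $|\zeta|e^{N\phi}\le cK\|E_0\|$ on $\partial\mathcal S_\tau$. The maximum principle for $\log|\zeta|+Nu_\tau$ yields
$$|\zeta|\le cK\|E_0\|e^{-Nu_\tau}\quad\text{on }\mathcal S_\tau .$$

By the first property, the first nonzero Taylor coefficient of $\zeta$ at $p_0$ is that of $(\lambda-\lambda_0)^n\ell X_0$. It depends neither on $N$ nor on the run. Cauchy's estimate, on a coordinate disc where $u_\tau\ge u_\tau(p_0)-\epsilon$, therefore gives
$$K\ge cN^{-n}e^{N(G_\tau(p_0)-\epsilon)}.$$
Points outside $\mathcal S_\tau$ have $G_\tau=0$ and are covered by $K\ge1$. Let $N\to\infty$, $\epsilon\to0$ and $\tau\uparrow1/r$, in this order. By Lemma 2, both lower bounds follow.

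**b) Upper bound in (I).** Fix $1/r<\tau<\tau'$ and $\epsilon>0$, and let $D=\{|\lambda|<\tau\}$. A holomorphic solution of (5) bounded by $b$ on $D$ gives, by Cauchy's estimate, a run with
$$\|E_t\|\le\sqrt{N+1}\,b\,r^{t-1},\qquad t\ge1. \tag{12}$$

Choose $1<a_1<a_2<e^\epsilon$ so that no eigenvalue of $H(\lambda)$, $\lambda\in\Sigma$, has modulus in $[a_1,a_2]$. Let $\chi(\mu)$ be smooth, equal to zero for $|\mu|\le a_1$ and to one for $|\mu|\ge a_2$. Define
$$B_j=\sum_p\Big(\chi(\mu)\sum_{k=j}^{N-1}H^{j-k-1}P(p)f_k-(1-\chi(\mu))\sum_{k=0}^{j-1}H^{j-k-1}P(p)f_k\Big).$$
Subtraction gives $B_{j+1}-HB_j=-f_j$.

Near each point of $\Sigma$, the spectrum of $H$ avoids the annulus $a_1\le|\mu|\le a_2$. There the sums over $p$ are Riesz integrals over fixed contours, so $B_j$ extends holomorphically. Apply (9) outside small fixed discs around $\Sigma$, and the maximum principle inside them. This gives, on $D$,
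$$\|B_j\|\le cN^{n+1}e^{\epsilon N}\|E_0\|,\qquad\|\bar\partial B_0\|\le cN^{n+1}\|E_0\|.$$

Only the derivative of $\chi(\mu)$ contributes to $\bar\partial B_0$. Hence Lemma 4 applies with
$$Z=\{p\in\overline{\mathcal S_\tau}:a_1\le|\mu(p)|\le a_2\},$$
on which $u_{\tau'}\le\max G_{\tau'}+\epsilon$. By (12),
$$\limsup_{N\to\infty}N^{-1}\log K_N(r)\le\max G_{\tau'}+\epsilon .$$
Let $\epsilon\to0$ and $\tau'\downarrow1/r$, and use Lemma 2.

**c) Upper bound in (II).** Keep $\tau,\tau',\epsilon$ and $D$ as in (b). Applying a spectral projection of $A$ to each entry of a consistent window gives a consistent window of norm at most $c\|E_0\|$. By linearity, we may therefore assume that all $e_j(0)$ lie in the generalized eigenspace of one eigenvalue $z$. If $|z|<r$, the free run has overshoot at most $c$.

Otherwise $\lambda_0=1/z$ lies in $D$ and is an eigenvalue of $H(\lambda_0)$. Put $\phi_0=\log^+|\lambda_0|$ and $h'=\max_{\lambda=\mu}G_{\tau'}$. We have
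$$\|e_0(0)\|\le cN^ne^{-N\phi_0}\|E_0\|. \tag{13}$$
This is trivial for $|z|\ge1$, and follows from $e_0(0)=A^Ne_N(0)$ for $|z|<1$.

Take a small disc $U\subset D$, centered at $\lambda_0$, that contains no other point of $\Sigma$. On $U$, let $P_0(\lambda)$ be the holomorphic total projection for the eigenvalues of $H(\lambda)$ that tend to $\lambda_0$ as $\lambda\to\lambda_0$. Shrink $U$ so that the corresponding points of $\mathcal S$ satisfy
$$\phi\le\phi_0+\epsilon,\qquad G_{\tau'}\le h'+\epsilon. \tag{14}$$
Let $\chi(\lambda)$ be smooth, compactly supported in $U$ and equal to one near $\lambda_0$. With $X_j$ from (11), define
$$B_j=X_j-\chi H^jP_0X_0 .$$
These functions solve (5), and their only possible singularity is $\lambda_0$. Near that point,
$$B_0=(I-P_0)(H-\lambda I)^{-1}(A^*)^{-1}Ae_0(0)$$
is holomorphic, because $H-\lambda I$ is invertible on the range of $I-P_0$. By (5), all the $B_j$ are holomorphic there.

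Use (9), (13) and (14) outside a small disc on which $\chi=1$, and the maximum principle inside it. This gives
$$\|B_j\|\le cN^{2n}e^{\epsilon N}\|E_0\|,\qquad \|\bar\partial B_0\|=\|(\bar\partial\chi)P_0X_0\|\le cN^ne^{-N\phi_0}\|E_0\|.$$
Apply Lemma 4, taking for $Z$ the points above the support of $\bar\partial\chi$ that contribute to $P_0$. By (14), $u_{\tau'}\le\phi_0+h'+2\epsilon$ on $Z$. The factors $e^{\pm N\phi_0}$ cancel, and (12) gives
$$\limsup_{N\to\infty}N^{-1}\log K_N^c(r)\le h'+2\epsilon .$$
Conclude as in (b). ∎

**Proof of Corollary 1.** Put $\tau=1/r$. For $\lambda\notin\Sigma$ with $|\lambda|\le\tau$, define
$$U(\lambda)=\sum_p\operatorname{rank}P(p)\,u_\tau(p),\qquad V(\lambda)=\sum_p\operatorname{rank}P(p)\,\phi(p).$$
The function $V$ is the sum of $\log^+|\mu|$ over the eigenvalues of $H(\lambda)$, so it extends continuously across $\Sigma$. The function $U$ is bounded and harmonic, so it extends harmonically to the open disc. Its boundary values equal $V$ except possibly at finitely many points. Since $U-V\le nh(r)$,
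$$nh(r)\ge U(0)-V(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(V(\tau e^{\mathrm is})-V(0)\big)\,ds .$$
Jensen's formula in the variable $\mu$ gives
$$V(\lambda)-V(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|\det\big(I-\lambda e^{\mathrm i\theta}L(\theta)\big)\big|\,d\theta .$$
The two integrals may be exchanged, since the logarithm of the modulus of a nonzero polynomial is integrable on a torus. Jensen's formula in $\lambda$ then gives (7). If $\beta>r$, the integrand in (7) is positive on an open set, so $h(r)>0$.

Now let $\beta\le r$. Suppose that $|\mu|=1$ at a point of $\mathcal S_\tau$ near which $\mu$ is not constant. By the open mapping theorem, we may move this point so that $|\mu|=1$ still holds and $1/\mu$ is not an eigenvalue of $A^*$. By (6), $1/\lambda$ is then an eigenvalue of $(I-\mu A^*)^{-1}\tilde A$. This gives $\beta\ge1/|\lambda|>r$, a contradiction. Hence $\phi$ is locally either constant or equal to $\log|\mu|$ on $\mathcal S_\tau$. It is therefore harmonic, and $G_\tau=0$. ∎

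**Proof of Theorem 3.** For a window $E$, define
$$\mathcal TE=(e_j-A^*e_{j+1},\,C^*e_{j+1})_{0\le j<N}.$$
The norm of $\mathcal T$ is bounded uniformly in $N$. For $N=\bar n^o$ it is injective by Assumption 1. A longer window can be covered by windows of $\bar n^o$ stages with each stage used at most twice. Hence $\|E\|\le c\|\mathcal TE\|$ for all $N\ge\bar n^o$.

The local problems are decoupled, so $E_t$ minimizes the sum of the costs (4),
$$J(E)=\|\mathcal TE-b\|^2+\alpha\|e_N-e_{N-1}(t-1)\|^2.$$
Here $b=(\tilde Ae_j(t-1),-\tilde Ce_j(t-1))_{j<N}$, and $\|b\|\le2\gamma\|E_{t-1}\|$.

Assume inductively that $\|E_{t-1}\|\le\|E_0\|$. One step of the construction in Theorem 1(II), started from $E_{t-1}$, gives a window $E'$ with zero disturbances and $\|E'\|\le c\gamma\|E_{t-1}\|$. For small $\gamma$ we have $\|E'\|\le\|E_{t-1}\|$, so $E'$ is feasible. By optimality,
$$\|E_t\|\le c\big(\sqrt{J(E')}+\|b\|\big)\le c(\gamma+\sqrt\alpha)\|E_{t-1}\|.$$
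The constants depend only on $(A^*,C^*)$. Choose $\gamma$ and $\alpha$ so that $c(\gamma+\sqrt\alpha)\le1/2$. ∎

**Proof of Proposition 1.** Assumption 1 is immediate. Let $\Lambda$ be the left side of (C1). Then $\sum_{k<N}z_k^2\le\Lambda$, and $z_N=(z_N-az_{N-1})+az_{N-1}$ gives $z_N^2\le2\Lambda$. Since $3\delta^2<1$, (C1) holds.

For (C2), diagonalize $\tilde A$ unitarily. This leaves scalar problems with a coupling $\tilde a$ of modulus $\delta$. Suppose that $\Phi_1$ has an eigenvalue $1/\lambda$ with $|\lambda|\le1$. By (3), the corresponding window satisfies $e_j=ge_{j+1}$, with $g=a/(1-\lambda\tilde a)$ and $e_N\ne0$. The normal equation for $e_N$ is $\sum_{k=0}^{N-1}(ag)^k=0$. This is impossible, because $|ag|\le a^2/(1-\delta)<1$.

The value of $\beta$ follows from $\operatorname{spr}L(\theta)=\delta/|e^{\mathrm i\theta}-a|$. With the minus sign, the eigenvalues of $A$ have squared modulus $a^2+\delta^2<1$. With the plus sign, $\mathcal S$ consists of the two lines $\mu=(1\mp\lambda\delta)/a$. The only point of $\mathcal S_1$ with $\lambda=\mu$ is $\lambda=1/z$ on the line $\mu=(1-\lambda\delta)/a$, and $\phi=0$ there. Poisson's formula gives (8), whose integrand is positive near $\theta=\pi$. ∎

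**Proof of Proposition 2.** The local pairs are observable with index two. Direct substitution shows that $\Pi^{[i]}$ is a fixed point of the local Riccati map
$$\Pi\mapsto A^{[i]}\big(\Pi^{-1}+(C^{[i]})^TC^{[i]}\big)^{-1}(A^{[i]})^T+I.$$

Write a local state as $(b,s)$. The left side $\Lambda$ of (C1) dominates $\sum_{k\ge2}s_k^2$. For $N\ge3$, the identity
$$s_1=(b_1+s_1)+(b_2-b_1)-(b_2+s_2)+s_2$$
gives $s_1^2\le4\Lambda$. Since $5\delta^2<1$, (C1) holds. The map $\Phi_1$ depends only on the $s$-components of its argument, and the $s$-components of its image vanish. Thus $\Phi_1^2=0$, which proves (C2).

Give both subsystems the same initial estimates. The minimizers are unique, so their estimates remain equal. Let $(b_k,s_k)$, $0\le k\le N$, be the common estimate of the local state at time $t-N+k$, and let primes denote the previous window. The constraints and the cost are
$$b_{k+1}=b_k+\delta s'_{k+1}+w_k,\qquad|w_k|\le\bar w, \tag{15}$$
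$$\tfrac12(b_0-b'_1)^2+(s_0-s'_1)^2+\sum_{k=0}^{N-1}\big((b_k+s_k)^2+s_{k+1}^2+w_k^2\big).$$
Stationarity in the unconstrained variables $b_0,s_0,\dots,s_N$ gives
$$s_N=0,\qquad s_k=-\frac{b_k}2\ \ (0<k<N),\qquad s_0=\frac{s_1'-b_0}2,\qquad 2b_0-b'_1+s'_1+\sum_{k=1}^{N-1}b_k=0. \tag{16}$$
By (15) and (16), the new window equals a fixed matrix $\Psi$ times the previous one, plus a bounded term that is linear in the $w_k$.

To find an eigenvalue $1/\lambda$ of $\Psi$, set $w_k=0$ and let the previous window be $\lambda$ times the new one. Take $b_k=g^k$ for $k<N$ and $b_N=b_{N-1}$, where $g=(1+\delta\lambda/2)^{-1}$, and define the $s_k$ by (16). All the equations hold provided that
$$1-\tfrac32\lambda g+\sum_{k=0}^{N-1}g^k=0.$$
Put $\lambda=\sigma/N$ and divide by $N$. The left side converges, locally uniformly in $\sigma$, to $\int_0^1e^{-\delta\sigma x/2}dx$. This limit has an isolated zero at $\sigma=4\pi\mathrm i/\delta$. By Hurwitz's theorem, for all large $N$ there is a root with $0<|\lambda|<1$.

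Thus $\Psi$ has an eigenvalue of modulus greater than one. The projection of the window on an associated left eigenvector satisfies an unstable scalar recursion with bounded input. It is unbounded if its initial value is large enough.

Finally, suppose that $b_N$ were bounded in time. For $t\ge2$, (15) and (16) give $b_{N-1}=b_N-w_{N-1}$ and $b_k=b_{k+1}+\delta b'_{k+1}/2-w_k$ for $k<N-1$. By backward induction every $b_k$ would be bounded, and by (16) so would every $s_k$. This contradicts the unboundedness of the window. Hence $\hat x_{t/t}$ is unbounded. ∎
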